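\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[utf8]{inputenc}

\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\F{\mathcal{F}}
\def\co{\mathrm{co}\,}
\def\bd{\mathrm{bd}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Sharp optimality conditions at infinity]{Sharp optimality conditions at infinity for nonsmooth minimax programming with a convex geometric constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider inequality constrained minimax programs in $\R^n$ with data Lipschitz at infinity, an unbounded feasible set and a finite optimal value. We show that the Karush--Kuhn--Tucker condition at infinity of Tuyen, Bae and Kim holds for every such problem satisfying their constraint qualification, whether or not a minimizing sequence escapes. Hence their sufficient conditions apply to none of these problems. For $n\geq2$ and a closed convex geometric constraint set we find the optimal replacement. If a minimizing sequence tends to infinity, then a single tuple of limiting subgradients at infinity admits both multipliers and a nonzero recession direction. In particular, $n$ nonzero terms suffice in the multiplier rule, and $n-1$ may not. Conversely, every such tuple that satisfies the constraint qualification is the only tuple of subgradients at infinity of some problem without solutions. The results are applied to vector optimization.
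\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the minimax problem
\begin{equation}\label{P}
\min_{x\in\F}\ \varphi(x):=\max_{i\in I}f_i(x),\qquad
\F:=\{x\in\Omega\mid g_j(x)\leq0,\ j\in J\},\tag{P}
\end{equation}
where $I=\{1,\dots,m\}$ and $J=\{1,\dots,p\}$ with $m,p\geq1$, the set $\Omega\subset\R^n$ is closed, and $f_i,g_j\colon\R^n\to\R$ are lower semicontinuous (l.s.c.) and Lipschitz at infinity. We assume that $\F$ is unbounded and that $\varphi$ is bounded from below on $\F$.

Such a problem may have no solution, and then multiplier rules have to be stated at infinity. Nguyen and Pham \cite{NP} did this with Clarke-type constructions. Kim, Nguyen and Pham \cite{KNP} introduced the limiting subdifferential $\partial f(\infty)$ and the normal cone $N_\Omega(\infty)$. They proved a Fermat rule and a Lagrange multiplier rule at infinity, and showed that a function which is bounded from below and violates the Fermat rule is coercive. Later work treats error bounds \cite{T}, directional constructions \cite{KTN} and convex problems \cite{BN}. Existence theorems based on asymptotic functions are given in \cite{LTN,NKT}.

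Problem \eqref{P} was studied by Tuyen, Bae and Kim \cite{TBK}. Under a constraint qualification (CQ) they proved that if a minimizing sequence tends to infinity, then
\begin{equation}\label{KKT}
0\in\sum_{i\in I}\alpha_i\partial f_i(\infty)+\sum_{j\in J}\beta_j\partial g_j(\infty)+N_\Omega(\infty)
\end{equation}
for some $\alpha\in\R^m_+\setminus\{0\}$ and $\beta\in\R^p_+$. From the failure of \eqref{KKT} they derived three existence theorems, and they asked whether the Pareto solution set in the last of these is closed.

We show in Theorem \ref{automatic} that \eqref{KKT} never fails under (CQ) and the assumptions above. It therefore says nothing about minimizing sequences, and the three existence theorems have no instance in this setting. This leads to the following question: {\em what is the most that the subdifferentials at infinity of the data can say about an escaping minimizing sequence?}

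We answer it when $n\geq2$ and $\Omega$ is convex; the functions need not be convex or regular. Choose one subgradient at infinity for each of the $m+p$ functions. We call this tuple {\em critical} if it satisfies \eqref{KKT} with $(\alpha,\beta)\neq0$, and some nonzero recession direction of $\Omega$ has a nonpositive scalar product with every member of the tuple.
\begin{enumerate}[(i)]
\item If a minimizing sequence tends to infinity, then a critical tuple exists (Theorem \ref{necessary}). It follows that \eqref{KKT} holds with at most $n$ nonzero terms, whereas $n+1$ terms are always available.
\item Every critical tuple that satisfies (CQ) is the only tuple of some problem without solutions (Theorem \ref{converse}). So, under (CQ), no smaller set of tuples gives a valid necessary condition.
\end{enumerate}
The directional conditions of \cite{KTN} use finer data than $\partial f_i(\infty)$ and $\partial g_j(\infty)$, and (ii) makes no claim about them.

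It is easy to find one tuple with multipliers and another with a recession direction. The difficulty in (i) is to have both for the same tuple. For connected subdifferentials the intermediate value theorem would do this, but limiting subdifferentials at infinity are often disconnected. We use instead the multicriteria steepest descent step of Fliege and Svaiter \cite{FS}, applied to Moreau envelopes that are based at different points. In the absence of critical tuples, one step of common descent always makes another one possible.

Section \ref{S2} collects the tools and proves the underlying alternative for maximum functions. Section \ref{S3} contains the optimality conditions and the examples showing that they are sharp. Section \ref{S4} treats vector optimization and answers the closedness question negatively. Section \ref{S5} has some final remarks.

\section{Preliminaries}\label{S2}

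\subsection{Normal cones and subdifferentials at infinity}
We write $\B$ for the closed unit ball, $\Delta_q$ for the unit simplex of $\R^q$, and $x\to\infty$ for $\|x\|\to\infty$. The limiting subdifferential and normal cone are denoted by $\partial h(x)$ and $N_\Omega(x)$; see \cite{M,RW}. A function $h\colon\R^n\to\R$ is {\em Lipschitz at infinity} if it is Lipschitz on the complement of some ball. For such an l.s.c. function and an unbounded closed set $\Omega$ one has, by \cite{KNP},
\[
\partial h(\infty)=\Limsup_{x\to\infty}\partial h(x),\qquad
N_\Omega(\infty)=\Limsup_{x\in\Omega,\ x\to\infty}N_\Omega(x).
\]
The first set is nonempty and compact, and the second is a closed cone. Since the subgradients are bounded outside a ball, for each $\delta>0$ there is $R>0$ with
\begin{equation}\label{usc}
\partial h(x)\subset\partial h(\infty)+\delta\B\quad\text{whenever }\|x\|>R.
\end{equation}

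The next lemma extends to several functions the principle that boundedness from below and a Palais--Smale condition imply coercivity; compare \cite{CLW} and \cite[Theorem 6.4]{KNP}. Note that the conclusion holds for each function, although only the maximum is assumed bounded from below.

\begin{lemma}\label{growth}
Let $\Omega$ be closed and unbounded, and let $h_1,\dots,h_q$, $q\geq1$, be l.s.c. and Lipschitz at infinity, with $\max_lh_l$ bounded from below on $\Omega$. Suppose that $c>0$ and that the closed set
\[
S:=\bigcup_{\lambda\in\Delta_q}\sum_{l=1}^q\lambda_l\partial h_l(\infty)+N_\Omega(\infty)
\]
does not meet $c\B$. Then there is $b\in\R$ such that $h_l(x)\geq c\|x\|-b$ for all $x\in\Omega$ and all $l$.
\end{lemma}

\begin{proof}
There is $R>0$ such that, for all $z\in\Omega$ with $\|z\|>R$, the functions $h_l$ are Lipschitz around $z$ and
\begin{equation}\label{far}
\Big(\sum_l\lambda_l\partial h_l(z)+N_\Omega(z)\Big)\cap c\B=\emptyset\quad\text{for all }\lambda\in\Delta_q.
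\end{equation}
Indeed, along a sequence $z_k\to\infty$ violating \eqref{far} the subgradients involved are bounded, hence so are the normals, and a passage to the limit gives a point of $S\cap c\B$.

Fix $x\in\Omega$ and put $\psi:=\max_l(h_l-h_l(x))$. This function is l.s.c. and bounded from below on $\Omega$, so $\psi+c\|\cdot-x\|$ has a minimizer $z$ on $\Omega$. If $\|z\|>R$, then the Fermat, sum and maximum rules \cite[Theorems 2.19 and 4.10]{M} give $\lambda\in\Delta_q$ with $0\in\sum_l\lambda_l\partial h_l(z)+N_\Omega(z)+c\B$, contrary to \eqref{far}. Thus $\|z\|\leq R$. Since $\psi(z)+c\|z-x\|\leq\psi(x)=0$, we obtain for every $l$
\[
h_l(x)\geq h_l(z)+c\|x-z\|\geq\min_{R\B}h_l+c\|x\|-cR.\qedhere
\]
\end{proof}

\subsection{Moreau envelopes}
Let $h$ be $L$-Lipschitz on $\R^n$ and let $\varepsilon>0$. Put
\[
e_\varepsilon h(x):=\min_z\Big\{h(z)+\frac{\|x-z\|^2}{2\varepsilon}\Big\},\qquad
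G_\varepsilon h(x):=\Big\{\frac{x-z}{\varepsilon}\ \Big|\ z\text{ attains the minimum}\Big\}.
\]
The set $G_\varepsilon h(x)$ is nonempty. The following standard facts are immediate from the definitions. First,
\begin{equation}\label{close}
h-\varepsilon L^2/2\leq e_\varepsilon h\leq h.
\end{equation}
Next, $\xi\in G_\varepsilon h(z+\varepsilon\xi)$ if and only if
\begin{equation}\label{prox}
h(y)\geq h(z)+\ip{\xi}{y-z}-\frac{\|y-z\|^2}{2\varepsilon}\quad\text{for all }y\in\R^n,
\end{equation}
and then $\xi\in\partial h(z)$ and $\|\xi\|\leq L$. Finally, for $\xi\in G_\varepsilon h(x)$ and $y\in\R^n$,
\begin{equation}\label{semi}
e_\varepsilon h(x+y)\leq e_\varepsilon h(x)+\ip{\xi}{y}+\frac{\|y\|^2}{2\varepsilon}.
\end{equation}
Every limiting subgradient is a limit of proximal subgradients at nearby points \cite[Corollary 8.47]{RW}. As $h$ is Lipschitz, a proximal subgradient $\xi$ at $z$ satisfies \eqref{prox} for all small $\varepsilon$.

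We need to control $G_\varepsilon h(x)$ at all points $x$, including those near the origin. Let $D(h)$ be the closure of the set of $u$ for which $h-\ip{u}{\cdot}$ is bounded from below. It is a compact convex set, possibly empty.

\begin{lemma}\label{fill}
Let $h$ be Lipschitz on $\R^n$. Then $\bd D(h)\subset\partial h(\infty)$. Moreover, for each $\delta>0$ and all sufficiently large $\varepsilon$,
\[
G_\varepsilon h(x)\subset\big(\partial h(\infty)\cup D(h)\big)+\delta\B\quad\text{for all }x\in\R^n.
\]
\end{lemma}

\begin{proof}
Let $u\in D(h)$ lie at distance $3c>0$ from $\partial h(\infty)$. Choose $u'$ with $\|u'-u\|<c$ such that $h-\ip{u'}{\cdot}$ is bounded from below. The subdifferential at infinity of this function misses $2c\B$. By Lemma \ref{growth} with $q=1$ and $\Omega=\R^n$, we have $h-\ip{u'}{\cdot}\geq2c\|\cdot\|-b$. Hence $u'+2c\B\subset D(h)$, and $u$ is an interior point of $D(h)$. This proves the first assertion.

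If the second fails, there are $\varepsilon_k\to\infty$ and pairs $(z_k,\xi_k)$ satisfying \eqref{prox} with $\varepsilon=\varepsilon_k$, such that $\xi_k\to\xi\notin\partial h(\infty)\cup D(h)$. Since $\xi_k\in\partial h(z_k)$ and $\xi\notin\partial h(\infty)$, the sequence $z_k$ is bounded. For a cluster point $z$, \eqref{prox} yields $h\geq h(z)+\ip{\xi}{\cdot-z}$. Thus $\xi\in D(h)$, a contradiction.
\end{proof}

\subsection{Linearizations of maximum functions at infinity}
In this subsection $\Omega$ is closed, convex and unbounded. Its recession cone $C:=\Omega^\infty$ is a nonzero closed convex cone, with polar $C^\circ$. For $u=(u_1,\dots,u_q)\in(\R^n)^q$ put
\[
\nu(u):=\min_{d\in C,\ \|d\|=1}\ \max_l\ip{u_l}{d}.
\]
Quantities of this type serve as condition measures for linear inequalities; see \cite{CC}. Clearly
\begin{equation}\label{lip}
|\nu(u)-\nu(u')|\leq\max_l\|u_l-u_l'\|.
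\end{equation}

\begin{definition}
A tuple $u$ is {\em critical} if $\nu(u)=0$. A {\em linearization at infinity} of $(h_1,\dots,h_q)$ is an element of $\partial h_1(\infty)\times\dots\times\partial h_q(\infty)$.
\end{definition}

The following lemma shows that this agrees with the description in the Introduction.

\begin{lemma}\label{dual}
A tuple $u$ is critical if and only if there exist $d\in C\setminus\{0\}$, $\lambda\in\Delta_q$ and $w\in N_\Omega(\infty)$ such that
\begin{equation}\label{crit}
\sum_l\lambda_lu_l+w=0\quad\text{and}\quad\ip{u_l}{d}\leq0\ \text{ for all }l.
\end{equation}
In this case $\lambda_l\ip{u_l}{d}=\ip{w}{d}=0$ for all $l$, and one can arrange that at most $n$ of $\lambda_1,\dots,\lambda_q,w$ are nonzero.
\end{lemma}

\begin{proof}
Every normal to $\Omega$ lies in $C^\circ$, so $N_\Omega(\infty)\subset C^\circ$ (see also \cite{BN}). We claim that
\begin{equation}\label{normals}
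C^\circ\cap d^\perp\subset N_\Omega(\infty)\quad\text{for }d\in C\setminus\{0\}.
\end{equation}
Take $w\in C^\circ\cap d^\perp$ and $x_0\in\Omega$. For $t>0$ write the projection of $x_0+t(d+w)$ onto $\Omega$ as $x_0+ty_t$. Since $x_0+td\in\Omega$, we have $\|d+w-y_t\|\leq\|w\|$. Any cluster point $y$ of $y_t$ as $t\to\infty$ belongs to $C$, and so
\[
\|w\|^2\geq\|d+w-y\|^2\geq\|d-y\|^2+\|w\|^2.
\]
Thus $y_t\to d$. Hence $x_0+ty_t\to\infty$, and the normals $d+w-y_t$ at these points tend to $w$. This proves \eqref{normals}.

If \eqref{crit} holds, then $d$ shows that $\nu(u)\leq0$. Also $\sum_l\lambda_l\ip{u_l}{y}=-\ip{w}{y}\geq0$ for $y\in C$, so $\nu(u)=0$. Taking $y=d$ gives the complementarity relations.

Conversely, let $\nu(u)=0$, with the minimum attained at $d$. The closed convex set $\co\{u_1,\dots,u_q\}+C^\circ$ contains $0$, since otherwise separation would give $y\in C$ with $\ip{u_l}{y}<0$ for all $l$. Write $0=\sum_l\lambda_lu_l+w$ with $\lambda\in\Delta_q$ and $w\in C^\circ$. Multiplying by $d$, we see that $w$ and all $u_l$ with $\lambda_l>0$ lie in $d^\perp$. The origin is in the convex hull of these vectors, where $w$ is omitted if it is zero. By Carath\'eodory's theorem in $d^\perp$, at most $n$ of them are needed, and at least one of those is some $u_l$. It remains to normalize the coefficients and apply \eqref{normals}.
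\end{proof}

We now state the result on which the rest of the paper is based.

\begin{theorem}\label{alternative}
Let $n\geq2$ and $q\geq2$, and let $\Omega\subset\R^n$ be closed, convex and unbounded. Let $h_1,\dots,h_q$ be l.s.c. and Lipschitz at infinity, and put $H:=\max_lh_l$. Assume that no linearization at infinity is critical, and let $\sigma>0$ be the minimum of $|\nu|$ over all linearizations.
\begin{enumerate}[\rm(i)]
\item If $\nu(u)>0$ for every linearization $u$, then
$\displaystyle\liminf_{x\in\Omega,\ x\to\infty}H(x)/\|x\|\geq\sigma$.
\item If $\nu(u)<0$ for at least one linearization $u$, then $\inf_\Omega H=-\infty$.
\end{enumerate}
\end{theorem}

Part (i) is a coercivity test of a familiar kind (compare \cite{LTN}), and linear functions show that its constant is exact. The substance is in (ii), where the members of $u$ may come from unrelated and arbitrarily small regions of $\R^n$. Its proof needs two more lemmas.

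\begin{lemma}\label{gap}
Let $n,q\geq2$. Let $A_l$ be nonempty compact sets and $D_l$ compact convex sets with $\bd D_l\subset A_l$. If $|\nu|\geq\sigma>0$ on $\prod_lA_l$, then $|\nu|\geq\sigma$ on $\prod_l(A_l\cup D_l)$.
\end{lemma}

\begin{proof}
We may enlarge one factor at a time, so it suffices to consider $u$ with $u_1\in\mathrm{int}\,D_1$ and $u_l\in A_l$ for $l\geq2$. Put $\theta(a):=\nu(a,u_2,\dots,u_q)$. Since $n\geq2$, the set $\bd D_1$ is connected. Hence either $\theta\geq\sigma$ on $\bd D_1$, or $\theta\leq-\sigma$ on $\bd D_1$.

In the first case, given a unit vector $d\in C$, choose $t>0$ with $a:=u_1-td\in\bd D_1$. As $\ip{u_1}{d}\geq\ip{a}{d}$, we get $\max_l\ip{u_l}{d}\geq\theta(a)\geq\sigma$. Thus $\nu(u)\geq\sigma$.

In the second case, choose $a\in\bd D_1$ such that $u_1$ lies on the segment $[a,u_2]$. Then $\ip{u_1}{d}\leq\max\{\ip{a}{d},\ip{u_2}{d}\}$ for all $d$, and so $\nu(u)\leq\theta(a)\leq-\sigma$.
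\end{proof}

For Lipschitz functions $h_1,\dots,h_q$, base points $\mathbf x=(x_1,\dots,x_q)\in(\R^n)^q$ and $y\in\R^n$, we write $\mathbf x+y:=(x_1+y,\dots,x_q+y)$ and $G_\varepsilon(\mathbf x):=\prod_lG_\varepsilon h_l(x_l)$.

\begin{lemma}\label{descent}
Let $\varepsilon,\delta,T>0$. Suppose that $|\nu|\geq\delta$ on $G_\varepsilon(\mathbf x+y)$ for all $y\in C\cap T\B$, and that $\nu(\xi^0)<0$ for some $\xi^0\in G_\varepsilon(\mathbf x)$. Then there is $y\in C\cap T\B$ such that
\[
e_\varepsilon h_l(x_l+y)\leq e_\varepsilon h_l(x_l)-\delta T/2\quad\text{for all }l.
\]
\end{lemma}

\begin{proof}
Choose an integer $M$ with $\rho:=T/M<\varepsilon\delta$, and put $y^0:=0$. Suppose that $k<M$ and that we have $y^k\in C\cap k\rho\B$ and $\xi^k\in G_\varepsilon(\mathbf x+y^k)$ with $\nu(\xi^k)<0$. Then $\nu(\xi^k)\leq-\delta$, so some unit vector $d\in C$ satisfies $\ip{\xi^k_l}{d}\leq-\delta$ for all $l$. Put $y^{k+1}:=y^k+\rho d\in C$ and take any $\xi^{k+1}\in G_\varepsilon(\mathbf x+y^{k+1})$. Applying \eqref{semi} at both ends of this step, we get
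\[
\rho\ip{\xi_l^{k+1}}{d}-\frac{\rho^2}{2\varepsilon}
\leq e_\varepsilon h_l(x_l+y^{k+1})-e_\varepsilon h_l(x_l+y^k)
\leq-\delta\rho+\frac{\rho^2}{2\varepsilon}.
\]
Thus each envelope decreases by at least $\delta\rho/2$. Moreover $\ip{\xi_l^{k+1}}{d}\leq-\delta+\rho/\varepsilon<0$ for all $l$, so $\nu(\xi^{k+1})<0$ and the induction continues. The vector $y:=y^M$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alternative}]
We replace each $h_l$ by a Lipschitz extension of its restriction to the complement of a large ball. This affects neither the hypotheses nor the conclusions. So let all $h_l$ be $L$-Lipschitz on $\R^n$, and put $A_l:=\partial h_l(\infty)$.

(i) Let $x_k\in\Omega$, $x_k\to\infty$ and $x_k/\|x_k\|\to d$; then $d\in C$. There is an index $l$ with $\ip{a}{d}\geq\sigma$ for all $a\in A_l$, since otherwise we could choose a linearization with $\nu<\sigma$. By \eqref{usc} and Lebourg's mean value theorem \cite[Theorem 2.3.7]{C}, we have $\liminf_{t\to\infty}h_l(td)/t\geq\sigma$. Since $h_l(x_k)=h_l(\|x_k\|d)+o(\|x_k\|)$, the assertion follows.

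(ii) Put $\delta:=\sigma/2$. By Lemmas \ref{fill} and \ref{gap} and by \eqref{lip}, we can fix $\tau>0$ so large that
\begin{equation}\label{everywhere}
|\nu|\geq\delta\ \text{ on }G_\tau(\mathbf x)\quad\text{for every }\mathbf x\in(\R^n)^q.
\end{equation}
Fix $T$ with $\kappa:=\delta T/2-\tau L^2>0$, and fix $R$ such that \eqref{usc} holds for all $h_l$.

{\em Step 1: a finite descent with a small parameter.} Let $u$ be a linearization with $\nu(u)\leq-\sigma$. Choose points $z_l$ with $\|z_l\|>R+T+2\tau L$ and proximal subgradients $\xi_l$ of $h_l$ at $z_l$ with $\|\xi_l-u_l\|\leq\delta$. Choose $\varepsilon\in(0,\tau]$ such that \eqref{prox} holds for every $l$, and put $x_l:=z_l+\varepsilon\xi_l$. Then $\xi\in G_\varepsilon(\mathbf x)$ and $\nu(\xi)<0$.

If $\|y\|\leq T$, each element of $G_\varepsilon h_l(x_l+y)$ is a subgradient of $h_l$ at a point within distance $T+2\varepsilon L$ of $z_l$. It therefore lies in $A_l+\delta\B$. Hence $|\nu|\geq\delta$ on $G_\varepsilon(\mathbf x+y)$, and Lemma \ref{descent} applies. Using \eqref{close} for both $\varepsilon$ and $\tau$, we obtain $y\in C\cap T\B$ with
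\begin{equation}\label{drop}
e_\tau h_l(x_l+y)\leq e_\tau h_l(x_l)-\kappa\quad\text{for all }l.
\end{equation}

{\em Step 2: passage to the large parameter.} Choose an integer $M>T^2/(2\tau\kappa)$ and divide the segment $[x_l,x_l+y]$ into $M$ equal parts. By \eqref{drop}, one of the parts has an endpoint $x_l'$ with
\[
e_\tau h_l(x_l')-e_\tau h_l(x_l'-y/M)\leq-\kappa/M.
\]
Take $\xi_l'\in G_\tau h_l(x_l')$. Then \eqref{semi} gives $\ip{\xi_l'}{y}\leq-\kappa+T^2/(2\tau M)<0$. This holds for all $l$ with the same $y\in C$, so $\nu(\xi')<0$.

{\em Step 3: an unlimited descent.} By \eqref{everywhere}, Lemma \ref{descent} applies at $\mathbf x'$ with the parameter $\tau$ and any length. We get $y_k\in C$ such that $e_\tau h_l(x_l'+y_k)\to-\infty$ for all $l$. For $x_0\in\Omega$ we have $x_0+y_k\in\Omega$ and
\[
h_l(x_0+y_k)\leq e_\tau h_l(x_l'+y_k)+\tau L^2/2+L\|x_0-x_l'\|.
\]
Hence $H(x_0+y_k)\to-\infty$.
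\end{proof}

\begin{remark}\label{hyp}
None of the three structural assumptions can be dropped from (ii). In each of the following cases $H\geq0$ on $\Omega$, no linearization is critical, and some linearization has $\nu<0$.
\begin{enumerate}[(a)]
\item $q=1$, $\Omega=\R^n$ and $h_1=\|\cdot\|$.
\item $n=1$, $\Omega=\R$ and $h_1=h_2=|\cdot|$.
\item $\Omega=C$ is the nonconvex cone $\{(x,t)\in\R^2\times\R\mid t\leq\|x\|\}$, with $h_1=\|x\|-t$ and $h_2=-t$. The linearizations are $u_1=(a,-1)$, $u_2=(0,-1)$ with $\|a\|\leq1$. Both vectors have a negative scalar product with $(e,1)\in C$ whenever $\|e\|=1$ and $\ip{a}{e}\leq0$.
\end{enumerate}
\end{remark}

\section{Optimality conditions at infinity}\label{S3}

We return to \eqref{P}, with $m,p\geq1$ and with $f_i,g_j$ l.s.c. and Lipschitz at infinity. The remaining standing assumption of \cite{TBK} is
\begin{equation}\label{A}
\F\text{ is unbounded and }\varphi_*:=\inf_\F\varphi>-\infty.\tag{A}
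\end{equation}
As in \cite{TBK}, we say that (CQ) holds if $0\notin\sum_j\beta_j\partial g_j(\infty)+N_\Omega(\infty)$ for all $\beta\in\Delta_p$. Throughout we take $(h_1,\dots,h_q):=(f_1,\dots,f_m,g_1,\dots,g_p)$, so that $q\geq2$. Since $H\geq\varphi_*$ on $\F$ and $H>0$ on $\Omega\setminus\F$, assumption \eqref{A} gives
\begin{equation}\label{Hbelow}
H\geq\min\{\varphi_*,0\}\quad\text{on }\Omega.
\end{equation}

Our first result removes the minimizing sequence from \cite[Theorem 3.1]{TBK}. It needs no convexity and holds in every dimension.

\begin{theorem}\label{automatic}
Let $\Omega$ be closed and let \eqref{A} hold. Then \eqref{KKT} holds for some $(\alpha,\beta)\in\Delta_{m+p}$. Under {\rm(CQ)} one has $\alpha\neq0$.
\end{theorem}

\begin{proof}
Otherwise the closed set $S$ of Lemma \ref{growth} misses $c\B$ for some $c>0$. By \eqref{Hbelow} the lemma applies, and it gives $g_1(x)\geq c\|x\|-b$ on $\Omega$. Thus $\F$ is bounded, contrary to \eqref{A}. The last assertion is the definition of (CQ).
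\end{proof}

\begin{remark}\label{vacuous}
Theorems 3.2, 4.2 and 4.3 of \cite{TBK} assume (CQ) and
\begin{equation}\label{TBKcond}
0\notin\co\{\partial f_1(\infty),\dots,\partial f_m(\infty)\}+\mathrm{pos}\,\{\partial g_1(\infty),\dots,\partial g_p(\infty)\}+N_\Omega(\infty).
\end{equation}
Dividing \eqref{KKT} by $\sum_i\alpha_i$, we see that these hypotheses are incompatible with \eqref{A}. They can hold on an unbounded feasible set with $\varphi_*>-\infty$ only if there are no inequality constraints at all. In that case Lemma \ref{growth} shows that they force every $f_i$ to be coercive on $\Omega$.
\end{remark}

The next theorem gives a condition that does detect escaping sequences.

\begin{theorem}\label{necessary}
Let $n\geq2$, let $\Omega$ be closed and convex, and let \eqref{A} hold.
\begin{enumerate}[\rm(i)]
\item Suppose that $x_k\in\F$, $x_k\to\infty$ and $\varphi(x_k)$ is bounded from above; for instance, $\varphi(x_k)\to\varphi_*$. Then there exist $u_i\in\partial f_i(\infty)$, $v_j\in\partial g_j(\infty)$, $w\in N_\Omega(\infty)$, $(\alpha,\beta)\in\Delta_{m+p}$ and $d\in\Omega^\infty\setminus\{0\}$ such that
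\begin{gather}
\sum_{i\in I}\alpha_iu_i+\sum_{j\in J}\beta_jv_j+w=0,\label{eq1}\\
\ip{u_i}{d}\leq0\quad(i\in I),\qquad\ip{v_j}{d}\leq0\quad(j\in J),\label{eq2}
\end{gather}
and at most $n$ of $\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_p,w$ are nonzero. Under {\rm(CQ)} one has $\alpha\neq0$.
\item If no linearization at infinity of $(f,g)$ is critical, then
\[
\liminf_{x\in\F,\ x\to\infty}\varphi(x)/\|x\|\geq\sigma>0,
\]
with $\sigma$ as in Theorem \ref{alternative}, and the solution set of \eqref{P} is nonempty and compact.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that no linearization is critical. By \eqref{Hbelow}, case (ii) of Theorem \ref{alternative} is impossible, so case (i) holds. On $\F$ we have $H=\varphi$ wherever $H>0$, which gives the growth estimate. Thus $\varphi$ is l.s.c. and coercive on the closed set $\F$, and (ii) follows. The hypothesis of (i) contradicts coercivity. It therefore implies that a critical linearization exists, and Lemma \ref{dual} completes the proof.
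\end{proof}

We now show that the condition \eqref{eq1}--\eqref{eq2} cannot be strengthened.

\begin{theorem}\label{converse}
Let $\Omega$ be closed, convex and unbounded. Let $(u_1,\dots,u_m,v_1,\dots,v_p)$ be a critical tuple with
\begin{equation}\label{tupleCQ}
0\notin\co\{v_1,\dots,v_p\}+N_\Omega(\infty).
\end{equation}
Then there are Lipschitz functions $f_i,g_j$ on $\R^n$ with $\partial f_i(\infty)=\{u_i\}$ and $\partial g_j(\infty)=\{v_j\}$ such that \eqref{A} and {\rm(CQ)} hold and \eqref{P} has no solution.
\end{theorem}

\begin{proof}
After a translation we may assume that $0\in\Omega$. Let $\psi(x)$ be the maximum of all $\ip{u_i}{x}$ and $\ip{v_j}{x}$. By criticality, $\psi\geq0$ on $C$ and $\psi(d)=0$ for some unit vector $d\in C$. In particular $\nu(v_1,\dots,v_p)\leq0$, and equality is excluded by \eqref{tupleCQ} and Lemma \ref{dual}. So there are $\kappa>0$ and a unit vector $d_0\in C$ with $\ip{v_j}{d_0}\leq-\kappa$ for all $j$.

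For $r\geq0$ put
\[
\mu(r):=\min\{\psi(x)\mid x\in\Omega,\ \|x\|\leq r\}.
\]
This function is convex and nonincreasing, with $\mu(0)=0$. Moving a minimizer in the direction $d$ keeps it in $\Omega$ and does not increase $\psi$. Hence the minimum is attained at a point $x_r$ with $\|x_r\|=r$. As $r\to\infty$, the cluster points of $x_r/r$ lie in $C$, so $\mu(r)/r\to0$. By convexity, the Lipschitz constant of $\mu$ on $[R,\infty)$ tends to $0$ as $R\to\infty$. Fix $R>0$ for which it is less than $\kappa$, and put
\[
\eta(x):=-\mu(\max\{\|x\|,R\}).
\]
Then $\eta$ is Lipschitz with a constant less than $\kappa$, and $\partial\eta(\infty)=\{0\}$. Moreover $\psi+\eta\geq0$ on $\Omega$, with equality at $x_r$ for $r\geq R$. Define
\[
f_i(x):=\ip{u_i}{x}+\eta(x)+\frac1{1+\|x\|^2},\qquad g_j(x):=\ip{v_j}{x}+\eta(x).
\]
These functions have the required subdifferentials at infinity, and (CQ) is \eqref{tupleCQ}. For $r\geq R$ we have $x_r\in\F$ and $\varphi(x_r)\leq1/(1+r^2)$.

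Let $x\in\F$ and $t>0$. The point $x+td_0$ lies in $\Omega$, and all $g_j$ are negative there. Since $\psi+\eta\geq0$ on $\Omega$, the function $\max_i\ip{u_i}{\cdot}+\eta$ is nonnegative at $x+td_0$. Letting $t\downarrow0$, we get $\varphi(x)\geq1/(1+\|x\|^2)>0$. Thus $\F$ is unbounded, and $\varphi_*=0$ is not attained.
\end{proof}

The two theorems together determine the best necessary condition and the best sufficient condition of their kind.

\begin{corollary}\label{best}
Fix $n\geq2$, $m,p\geq1$ and a closed convex unbounded set $\Omega\subset\R^n$.
\begin{enumerate}[\rm(i)]
\item Let $\mathcal S\subset(\R^n)^{m+p}$. Every problem \eqref{P} that satisfies \eqref{A} and {\rm(CQ)} and has no solution possesses a linearization at infinity in $\mathcal S$ if and only if $\mathcal S$ contains all critical tuples satisfying \eqref{tupleCQ}.
\item Let $U_i,V_j\subset\R^n$ be nonempty sets such that \eqref{tupleCQ} holds for all $v_j\in V_j$. Every problem \eqref{P} that satisfies \eqref{A}, $\partial f_i(\infty)\subset U_i$ and $\partial g_j(\infty)\subset V_j$ has a solution if and only if $\prod_iU_i\times\prod_jV_j$ contains no critical tuple.
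\end{enumerate}
\end{corollary}

\begin{proof}
In both statements the ``if'' part follows from Theorem \ref{necessary}(ii), and the ``only if'' part from Theorem \ref{converse}.
\end{proof}

By Carath\'eodory's theorem, the relation in Theorem \ref{automatic} can always be written with at most $n+1$ nonzero terms. The first example shows that $n$ is the exact threshold.

\begin{example}
Let $n\geq2$, $\Omega=\R^n$ and $m=1$.

(a) Take $f_1=x_1+\dots+x_n$ and $g_j=-x_j$ for $j=1,\dots,n$. Then \eqref{A} and (CQ) hold, and \eqref{eq1} forces $\beta_1=\dots=\beta_n=\alpha_1$. So $n+1$ terms are needed. Theorem \ref{necessary}(ii) applies, although \eqref{TBKcond} fails.

(b) Take $f_1=-(x_1+\dots+x_{n-1})+1/(1+\|x\|^2)$ and $g_j=x_j$ for $j=1,\dots,n-1$. Again \eqref{A} and (CQ) hold, but the optimal value $0$ is not attained. Now \eqref{eq1} forces $\beta_1=\dots=\beta_{n-1}=\alpha_1$, so $n$ cannot be replaced by $n-1$ in Theorem \ref{necessary}(i).
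\end{example}

The next example shows that $\nu$ can change sign on the linearizations without vanishing. It also shows that the subgradients in Theorem \ref{necessary} cannot be required to come from a common sequence of points.

\begin{example}
Let $\Omega=\R^2$.

(a) Take $f_1=x_1-|x_2|$, $g_1=-x_1$ and $g_2=-x_2$. Here $\partial f_1(\infty)=\{(1,1),(1,-1)\}$. The first subgradient gives $\nu>0$ and the second gives $\nu<0$. In accordance with Theorem \ref{alternative}, $f_1$ is unbounded from below on $\F$.

(b) Take the eight objectives $\pm\sin x_1$, $\pm\cos x_1$, $\pm\sin x_2$, $\pm\cos x_2$ and the constraint $g_1=x_1$. Then \eqref{A} and (CQ) hold, and by periodicity some minimizing sequence tends to infinity. At each point the gradients include $(\pm a,0)$ and $(0,\pm b)$ with $a,b\geq1/\sqrt2$. So the tuple of gradients at any one point has $\nu\geq1/2$, and no limit of such tuples is critical.
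\end{example}

\section{Applications to vector optimization problems}\label{S4}

With the same data, consider the problem
\begin{equation}\label{VP}
\mathrm{Min}_{\R^m_+}\{f(x)\mid x\in\F\}.\tag{VP}
\end{equation}
A point $y$ in the closure of $f(\F)$ is a {\em weak Pareto value} if no $x\in\F$ satisfies $f_i(x)<y_i$ for all $i$. A point $\bar x\in\F$ is a {\em weak Pareto solution} if $f(\bar x)$ is a weak Pareto value. It is a {\em Pareto solution} if no $x\in\F$ satisfies $f(x)\leq f(\bar x)$ componentwise with $f(x)\neq f(\bar x)$. The two solution sets are denoted by $\mathrm{sol}^w\eqref{VP}$ and $\mathrm{sol}\eqref{VP}$.

For convex $\Omega$ and $n\geq2$, the following theorem strengthens \cite[Theorem 4.1]{TBK} and replaces \cite[Theorems 4.2 and 4.3]{TBK} by statements whose hypotheses can be met.

\begin{theorem}\label{vector}
Let $n\geq2$, let $\Omega$ be closed and convex, and let $\F$ be unbounded. Assume that \eqref{VP} has a weak Pareto value.
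\begin{enumerate}[\rm(i)]
\item If a weak Pareto value is the limit of $f(x_k)$ with $x_k\in\F$ and $x_k\to\infty$, then the conclusion of Theorem \ref{necessary}{\rm(i)} holds.
\item If no linearization at infinity of $(f,g)$ is critical, then for each $x\in\F$ there is $\bar x\in\mathrm{sol}\eqref{VP}$ with $f(\bar x)\leq f(x)$.
\item Suppose that \eqref{eq1} has no solution with $u_i\in\partial f_i(\infty)$, $v_j\in\partial g_j(\infty)$, $w\in N_\Omega(\infty)$, $(\alpha,\beta)\in\Delta_{m+p}$ and at most $n$ of the $\alpha_i,\beta_j,w$ nonzero. Then $\mathrm{sol}\eqref{VP}\neq\emptyset$, and the following are equivalent: $\mathrm{sol}^w\eqref{VP}$ is compact; $\mathrm{sol}\eqref{VP}$ is bounded; every $f_i$ is bounded from below on $\F$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $y$ is a weak Pareto value, then $\varphi\geq\min_iy_i$ on $\F$. Hence \eqref{A} holds, and (i) follows from Theorem \ref{necessary}(i).

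In (ii), $\varphi$ is coercive on $\F$ by Theorem \ref{necessary}(ii). So the set $\{x'\in\F\mid f(x')\leq f(x)\}$ is compact, and any minimizer of $\sum_if_i$ on it is a Pareto solution.

In (iii), Lemma \ref{dual} shows that neither $(f,g)$ nor any of the families $(f_i,g)$ has a critical linearization. In particular (ii) applies. Compactness of $\mathrm{sol}^w\eqref{VP}$ implies boundedness of its subset $\mathrm{sol}\eqref{VP}$. If $\mathrm{sol}\eqref{VP}$ is bounded, then each $f_i$ is bounded from below on it by lower semicontinuity, and hence on $\F$ by (ii).

Finally, let every $f_i$ be bounded from below on $\F$. Theorem \ref{necessary}(ii), applied to $(f_i,g)$, shows that $f_i$ is coercive on $\F$. For a fixed $x_0\in\F$ we have
\[
\mathrm{sol}^w\eqref{VP}\subset\bigcup_{i\in I}\{x\in\F\mid f_i(x)\leq f_i(x_0)\},
\]
and the right-hand side is bounded. For each $x'\in\F$ the set $\{x\mid f_i(x)>f_i(x')\text{ for all }i\}$ is open, so $\mathrm{sol}^w\eqref{VP}$ is closed.
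\end{proof}

By Remark \ref{vacuous}, the closedness question of \cite[Section 5]{TBK} concerns an empty class of problems when $p\geq1$. The answer is negative under the hypotheses of Theorem \ref{vector}(iii), and also under the original hypothesis without inequality constraints.

\begin{example}
Let $\Omega=\R^2$, $g_1=-x_1$, $g_2=-x_2$ and
\[
f_1(x)=x_1+x_2,\qquad f_2(x)=x_1+x_2-4\max\{0,\,1-|x_1-2|-|x_2|\}.
\]
Both objectives are bounded from below on $\F=\R^2_+$, and $\partial f_i(\infty)=\{(1,1)\}$. Every solution of \eqref{eq1} has at least three nonzero multipliers, so Theorem \ref{vector}(iii) applies.

The minimum of $f_2$ on $\{x\in\F\mid f_1(x)=s\}$ is $\chi(s):=s-4\max\{0,1-|s-2|\}$. For $1<s\leq2$ it is attained only at $(s,0)$. The function $\chi$ equals $s$ on $[0,1]$, equals $4-3s$ on $[1,2]$, and increases on $[2,\infty)$. A feasible point with $f_1=s$ is a Pareto solution exactly when $f_2=\chi(s)$ there and $\chi(s)<\chi(s')$ for all $s'\in[0,s)$. Therefore
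\[
\mathrm{sol}\eqref{VP}=\{(0,0)\}\cup\{(s,0)\mid4/3<s\leq2\},
\]
which is not closed. The same problem can be written with $\Omega=\R^2_+$ and no inequality constraints. Then $N_\Omega(\infty)$ is the union of the two nonpositive half-axes, and \eqref{TBKcond} holds.
\end{example}

\section{Conclusions}\label{S5}

Under \eqref{A} and (CQ), the rule \eqref{KKT} is a property of all problems \eqref{P} with an inequality constraint and data Lipschitz at infinity. For $n\geq2$ and convex $\Omega$, an escaping minimizing sequence forces a critical linearization. Corollary \ref{best} shows that, under (CQ), no stronger existence statement about tuples of subgradients at infinity is valid.

Nonconvex constraints are covered as long as they are written as inequalities that are Lipschitz at infinity. For an arbitrary closed set $\Omega$ we have proved only Theorem \ref{automatic}. Remark \ref{hyp}(c) shows that Theorem \ref{alternative} does not extend to that case. We do not know whether the multiplier form in Theorem \ref{necessary}(i) does.

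\end{document}
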